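\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\bm{e}}
\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\VA}{\mathbf{A}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Cw}{\mathcal{W}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Cl}{\mathcal{L}}
\newcommand{\Cx}{\mathcal{X}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Uii}{U^{(2)}}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Second order topological derivatives from first order correctors:
a short proof for linear elasticity}
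\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\begin{abstract}
\noindent\textbf{Purpose - }We give a short proof of the formulas of Baumann and Sturm for the first and second topological derivative of compliance, gradient tracking and boundary tracking functionals in linear elasticity.\newline
\textbf{Design/methodology/approach - }The Lagrangian is evaluated at two first order correctors, both cut off before they reach the boundary. By stationarity, the error is quadratic in their residuals.\newline
\textbf{Findings - }Both derivatives follow from one energy estimate, and reciprocity turns them into the three known pairs of formulas. We work in dimensions two and three with constant, positive definite tensors in both materials. Near the insertion point, the unperturbed state and adjoint are assumed to be $C^2$ and the load contrast $C^1$.\newline
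\textbf{Originality/value - }The proof needs neither a second order expansion of the state or adjoint nor any correction at the boundary. It also covers the two tracking terms in dimension two, which Baumann and Sturm exclude.\newline
\textbf{Keywords - }Topological derivative, Lagrangian, elasticity.\newline
\textbf{Paper type - }Research paper.
\end{abstract}

\section{Introduction}

We consider the model problem of Baumann and Sturm \cite{BS}. Let $\Dsf\subset\VR^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\Gamma,\Gamma^m\subset\partial\Dsf$ be measurable, with $\Gamma$ of positive surface measure, and put $\Gamma^N:=\partial\Dsf\setminus\Gamma$. For $\gamma_f,\gamma_g,\gamma_m\in\VR$, the cost of a design $\Omega\subset\Dsf$ is
\begin{equation}\label{eq:cost}
\Cj(\Omega)=\gamma_f\int_\Dsf f_\Omega\cdot u_\Omega\,dx
+\gamma_g\int_\Dsf|\nabla u_\Omega-\nabla u_d|^2\,dx
+\gamma_m\int_{\Gamma^m}|u_\Omega-u_m|^2\,dS.
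\end{equation}
The displacement $u_\Omega\in H^1(\Dsf)^d$ equals $u_D$ on $\Gamma$ and satisfies
\begin{equation}\label{eq:state}
\int_\Dsf\VC_\Omega\eb(u_\Omega):\eb(\varphi)\,dx
=\int_\Dsf f_\Omega\cdot\varphi\,dx+\int_{\Gamma^N}u_N\cdot\varphi\,dS
\end{equation}
for all $\varphi$ in $\Cw:=\{\varphi\in H^1(\Dsf)^d:\varphi|_\Gamma=0\}$. Here $\eb(u)=\frac12(\nabla u+\nabla u^\top)$, and $(\VC_\Omega,f_\Omega)$ equals $(\VC_1,f_1)$ in $\Omega$ and $(\VC_2,f_2)$ elsewhere. The $\VC_i$ are constant, positive definite linear maps on symmetric matrices, not necessarily self-adjoint. The data $f_1,f_2,u_N,u_m$ are square integrable, $u_d\in H^1(\Dsf)^d$, and $u_D$ is the trace of an $H^1$ function.

Fix $x_0\in\Dsf$ and a bounded measurable set $\omega\subset\VR^d$ with $|\omega|>0$, and let $\omega_\eps:=x_0+\eps\omega$. The first and second topological derivatives at $x_0$ are the coefficients in
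\begin{equation}\label{eq:expansion}
\Cj(\omega_\eps)=\Cj(\emptyset)+|\omega_\eps|\,d\Cj+\eps|\omega_\eps|\,d^2\Cj+o(\eps^{d+1}),
\qquad\eps\searrow0.
\end{equation}
The main result of \cite[Section 5]{BS} is this expansion, with three equivalent expressions for each coefficient. It is obtained for a state and adjoint that are smooth enough near $x_0$, and with $\gamma_g=\gamma_m=0$ if $d=2$. We prove it in Theorem~\ref{thm:main} and Corollary~\ref{cor:three}, under the local regularity in Assumption~\ref{ass:reg}. The theorem holds without the restriction in dimension two.

Topological derivatives go back to \cite{EKS,SZ,GGM}. The three expressions in \cite{BS} come from the perturbed adjoint of Amstutz \cite{Am}, the averaged adjoint \cite{St20} and the unperturbed adjoint of Delfour \cite{De}. Each route there passes through a second order compound layer expansion, which involves layer potentials, regular correctors, scaled trace estimates and, for $d=2$, a logarithmic term. Such expansions also underlie the later papers \cite{BGS,St26}, where the source term is perturbed.

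Bonnet and Cornaggia \cite{BC} expand displacement based functionals to order $\eps^6$ in dimension three, using the Green's tensor of the body and a volume integral equation. For gradient dependent functionals, the first derivative is computed in \cite{DB}. Gangl and Sturm \cite{GS} simplify the first order analysis, even for quasi-linear equations, by a projection argument.

Our observation is that the second order expansion of the state can be skipped. At a stationary point of the Lagrangian, an error $o(\eps^{(d+1)/2})$ in the arguments changes the value by $o(\eps^{d+1})$. First order correctors are already this accurate, and they remain so after multiplication by a fixed cut-off function. The boundary of $\Dsf$ therefore drops out of the asymptotic analysis.

The individual tools are known. The doubling of accuracy is the principle behind adjoint error correction \cite{PG}, dual weighted residuals \cite{BR} and Wigner's $2n+1$ rule in perturbation theory. Lemma~\ref{lem:exact} is Delfour's decomposition, as used in \cite{GS,BS}. Correctors are cut off in the first order analysis of \cite{AB}. Volume potentials and Betti reciprocity are standard for inclusion problems; compare \cite{BC}. Our contribution is to combine these tools so that \eqref{eq:expansion} follows from a first order estimate.

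\paragraph{Structure of the paper}
Section~\ref{sec:lag} contains the stationarity estimate, and Section~\ref{sec:corr} constructs the pair to which it is applied. The expansion \eqref{eq:expansion} is proved in Section~\ref{sec:main} and rewritten in Section~\ref{sec:three}. The appendix, which is not used for these results, recovers the expansions of the state and of Amstutz' adjoint from \cite{BS}.

\paragraph{Notation}
We translate so that $x_0=0$, and fix a ball $B=B_\delta(0)$ with $\overline B\subset\Dsf$. The parameter $\eps$ is always small, so that $\omega_\eps\subset B_{\delta/2}(0)$, and constants $C$ do not depend on it. We write $u_\eps:=u_{\omega_\eps}$ and $u_0:=u_\emptyset$. The symbol $\|\cdot\|$ stands for the norm of $H^1(\Dsf)^d$ or of the dual $\Cw'$. For a field $W$ on $\VR^d$ we put $W^\eps(x):=\eps W(x/\eps)$.

The space $BL$ consists of the fields in $H^1_{loc}(\VR^d)^d$ with gradient in $L_2$. Modulo constants it is a Hilbert space with norm $\|\nabla W\|_{L_2}$, in which $C_c^\infty(\VR^d)^d$ is dense and Korn's inequality $\|\nabla W\|_{L_2}^2\le2\|\eb(W)\|_{L_2}^2$ holds.

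\section{A Lagrangian technique with quadratic error}\label{sec:lag}

\subsection{Abstract setting}

Let $a,b$ be bounded bilinear forms on a real Hilbert space, with $b$ symmetric and $a(\varphi,\varphi)\ge c\|\varphi\|^2$ for some $c>0$. Let $l,m$ be bounded linear forms and let $v_*$ solve $a(v_*,\cdot)=-l$. The Lagrangian for the cost $m(v_*)+b(v_*,v_*)$ is
\[
\Cl(v,z):=m(v)+b(v,v)+a(v,z)+l(z).
\]

\begin{proposition}\label{prop:stat}
For arbitrary $v,z$ define the residuals
\[
r:=a(v,\cdot)+l,\qquad s:=a(\cdot,z)+2b(v,\cdot)+m.
\]
Then $\|v_*-v\|\le c^{-1}\|r\|$ and
\[
|m(v_*)+b(v_*,v_*)-\Cl(v,z)|\le c^{-1}\|r\|\,\|s\|+c^{-2}\|b\|\,\|r\|^2.
\]
\end{proposition}

\begin{proof}
The difference $w:=v_*-v$ satisfies $c\|w\|^2\le a(w,w)=-r(w)$. Moreover,
\[
m(v_*)+b(v_*,v_*)=\Cl(v_*,z)=\Cl(v,z)+s(w)+b(w,w).\qedhere
\]
\end{proof}

\subsection{The elasticity problem}

Put $\VA:=\VC_1-\VC_2$ and $g:=f_1-f_2$, and define
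\[
a_\eps(v,z):=\int_\Dsf\VC_{\omega_\eps}\eb(v):\eb(z)\,dx,\qquad
b(v,z):=\gamma_g\int_\Dsf\nabla v:\nabla z\,dx+\gamma_m\int_{\Gamma^m}v\cdot z\,dS,
\]
where $a_0$ has the coefficient $\VC_2$. By Korn's inequality, $a_\eps$ is coercive on $\Cw$ uniformly in $\eps$. The unperturbed adjoint $p_0\in\Cw$ is defined by
\begin{equation}\label{eq:adjoint}
-a_0(\varphi,p_0)=\int_\Dsf\gamma_f f_2\cdot\varphi+2\gamma_g\nabla(u_0-u_d):\nabla\varphi\,dx
+2\gamma_m\int_{\Gamma^m}(u_0-u_m)\cdot\varphi\,dS
\end{equation}
for all $\varphi\in\Cw$.

\begin{assumption}\label{ass:reg}
Throughout, $u_0,p_0\in C^2(\overline B)^d$ and $g\in C^1(\overline B)^d$.
\end{assumption}

This is less than is used in \cite{BS}, where $f_1,f_2$ are $C^2$ and $u_0,p_0$ are $C^3$ near $x_0$; see Assumption~1 and Section~7.2 there. Let
\begin{align*}
h&:=\VA\eb(u_0):\eb(p_0)+g\cdot(\gamma_fu_0-p_0),\\
l_\eps(\varphi)&:=\int_{\omega_\eps}\VA\eb(u_0):\eb(\varphi)-g\cdot\varphi\,dx,\qquad
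m_\eps(\varphi):=\int_{\omega_\eps}\VA\eb(\varphi):\eb(p_0)+\gamma_fg\cdot\varphi\,dx.
\end{align*}

\begin{lemma}\label{lem:exact}
The difference $v_\eps:=u_\eps-u_0\in\Cw$ solves $a_\eps(v_\eps,\cdot)=-l_\eps$, and
\begin{equation}\label{eq:exact}
\Cj(\omega_\eps)-\Cj(\emptyset)=\int_{\omega_\eps}h\,dx+m_\eps(v_\eps)+b(v_\eps,v_\eps).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the difference of the two state equations. Expanding the squares in \eqref{eq:cost} and using \eqref{eq:adjoint} gives
\[
\Cj(\omega_\eps)-\Cj(\emptyset)
=\gamma_f\int_{\omega_\eps}g\cdot(u_0+v_\eps)\,dx-a_0(v_\eps,p_0)+b(v_\eps,v_\eps).
\]
By the first claim, $-a_0(v_\eps,p_0)=l_\eps(p_0)+\int_{\omega_\eps}\VA\eb(v_\eps):\eb(p_0)\,dx$.
\end{proof}

Thus Proposition~\ref{prop:stat} applies to $(a_\eps,b,l_\eps,m_\eps)$ on $\Cw$, with constants independent of $\eps$. We denote the corresponding Lagrangian by $\Cl_\eps$.

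\section{Analysis of the first order correctors}\label{sec:corr}

\subsection{Existence and decay}

For $W\in H^1_{loc}(\VR^d)^d$ set
\begin{align*}
L_1(W)&:=\int_\omega\VA\eb(u_0)(0):\eb(W)\,dx,&
L_2(W)&:=\int_\omega\VA[\nabla\eb(u_0)(0)x]:\eb(W)-g(0)\cdot W\,dx,\\
M_1(W)&:=\int_\omega\VA\eb(W):\eb(p_0)(0)\,dx,&
M_2(W)&:=\int_\omega\VA\eb(W):[\nabla\eb(p_0)(0)x]+\gamma_fg(0)\cdot W\,dx.
\end{align*}
For fixed $W$, a change of variables and Taylor's formula give
\begin{equation}\label{eq:taylor}
\begin{split}
l_\eps(W^\eps)&=\eps^dL_1(W)+\eps^{d+1}L_2(W)+o(\eps^{d+1}),\\
m_\eps(W^\eps)&=\eps^dM_1(W)+\eps^{d+1}M_2(W)+o(\eps^{d+1}).
\end{split}
\end{equation}
The whole space counterparts of $a_\eps$ and $b$ are
\[
a_\infty(W,\varphi):=\int_{\VR^d}\VC_\omega\eb(W):\eb(\varphi)\,dx,\qquad
b_\infty(W,\varphi):=\gamma_g\int_{\VR^d}\nabla W:\nabla\varphi\,dx.
\]

We use the following textbook fact \cite[Theorems 7.1.16 and 7.1.18]{Ho}.
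\begin{itemize}
\item[(F)] If $\mu\in C^\infty(\VR^d\setminus\{0\})$, $d\ge2$, is positively homogeneous of degree $-1$, then its inverse Fourier transform is homogeneous of degree $1-d$ and smooth away from the origin.
\end{itemize}

\begin{lemma}\label{lem:decay}
Let $t\in\VR$. There are unique $U,Z_t\in BL$ that vanish at infinity and satisfy
\begin{equation}\label{eq:corr}
a_\infty(U,\varphi)=-L_1(\varphi),\qquad
a_\infty(\varphi,Z_t)=-M_1(\varphi)-t\,b_\infty(U,\varphi)
\end{equation}
for all $\varphi\in BL$. For $W\in\{U,Z_t\}$ and large $|x|$,
\begin{equation}\label{eq:decay}
|W(x)|+|x|\,|\nabla W(x)|\le C|x|^{1-d}.
\end{equation}
\end{lemma}

\begin{proof}
The Lax--Milgram theorem gives $U$ and then $Z_t$, uniquely up to constants. Moving the contrast to the right hand side turns \eqref{eq:corr} into
\begin{equation}\label{eq:const}
-\Div\VC_2\eb(U)=\Div\tau,\qquad
-\Div\VC_2^\top\eb(Z_t)=\Div\sigma+t\gamma_g\Delta U,
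\end{equation}
where
\[
\tau:=\chi_\omega\VA\big(\eb(u_0)(0)+\eb(U)\big),\qquad
\sigma:=\chi_\omega\VA^\top\big(\eb(p_0)(0)+\eb(Z_t)\big)
\]
are compactly supported $L_2$ fields. The symbol $N(\xi)$ of $-\Div\VC_2\eb(\cdot)$ is homogeneous of degree two, and $N(\xi)\eta\cdot\eta\ge c|\xi|^2|\eta|^2$. Consider the fields with Fourier transforms
\begin{equation}\label{eq:fourier}
iN^{-1}\hat\tau\xi\qquad\text{and}\qquad
iN^{-\top}\big(\hat\sigma\xi-t\gamma_g|\xi|^2N^{-1}\hat\tau\xi\big).
\end{equation}
Every multiplier acting here on $\hat\tau$ or $\hat\sigma$ has degree $-1$. By Plancherel's theorem the two fields lie in $BL$. They solve \eqref{eq:const} for the given $\tau,\sigma$, so by Korn's inequality they equal $U$ and $Z_t$ up to constants. We choose them as representatives. By (F) they are sums of convolutions of $\tau$ and $\sigma$ with kernels of degree $1-d$ that are smooth away from the origin. This gives \eqref{eq:decay}.
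\end{proof}

\begin{remark}
In the notation of \cite{BS}, $U=U^{(1)}$, $Z_0=P^{(1)}$ and $Z_1=Q^{(1)}$. The adjoint residual in Proposition~\ref{prop:stat} calls for $t=2$, so we work with
\[
Z:=Z_2=2Q^{(1)}-P^{(1)}.
\]
\end{remark}

\subsection{Residual estimates}

Let $\lambda:=\frac52$ if $d=3$, and fix any $\lambda\in(\frac32,2)$ if $d=2$. In both cases
\begin{equation}\label{eq:lambda}
d+1<2\lambda\le d+2\le2d.
\end{equation}
H\"older's inequality and the embedding $H^1(\Dsf)\subset L_q(\Dsf)$ with $q=d/(d-\lambda)$ give
\begin{equation}\label{eq:small}
\|\varphi\|_{L_1(\omega_\eps)}+\eps\|\nabla\varphi\|_{L_1(\omega_\eps)}
\le C(\eps^\lambda+\eps^{1+d/2})\|\varphi\|\le C\eps^\lambda\|\varphi\|.
\end{equation}

Fix $\theta\in C_c^\infty(\Dsf)$ with $\theta=1$ on $B$, and define
\[
v:=\theta U^\eps\in\Cw,\qquad z:=\theta Z^\eps\in\Cw.
\]
For $W\in\{U,Z\}$, estimate \eqref{eq:decay} reads $|W^\eps|+|x||\nabla W^\eps|\le C\eps^d|x|^{1-d}$ outside $B$. Hence
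\begin{equation}\label{eq:tail}
\|\nabla W^\eps\|_{L_2(\VR^d\setminus B)}+\|\nabla(\theta W^\eps)\|_{L_2(\VR^d\setminus B)}\le C\eps^d.
\end{equation}

\begin{lemma}\label{lem:res}
The residuals $r=a_\eps(v,\cdot)+l_\eps$ and $s=a_\eps(\cdot,z)+2b(v,\cdot)+m_\eps$ satisfy
\[
\|r\|+\|s\|\le C\eps^\lambda.
\]
\end{lemma}

\begin{proof}
Extend $\varphi\in\Cw$ to $H^1(\VR^d)^d$ with norm at most $C\|\varphi\|$. Rescaling \eqref{eq:corr} gives
\begin{align*}
\int_{\VR^d}\VC_{\omega_\eps}\eb(U^\eps):\eb(\varphi)\,dx
&=-\int_{\omega_\eps}\VA\eb(u_0)(0):\eb(\varphi)\,dx,\\
\int_{\VR^d}\VC_{\omega_\eps}\eb(\varphi):\eb(Z^\eps)+2\gamma_g\nabla U^\eps:\nabla\varphi\,dx
&=-\int_{\omega_\eps}\VA\eb(\varphi):\eb(p_0)(0)\,dx.
\end{align*}
By \eqref{eq:tail}, replacing $U^\eps,Z^\eps$ with $v,z$ changes the left hand sides by $O(\eps^d)\|\varphi\|$. Since $v,z$ have compact support in $\Dsf$, these sides become $a_\eps(v,\varphi)$ and $a_\eps(\varphi,z)+2b(v,\varphi)$. Therefore
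\begin{align*}
r(\varphi)&=\int_{\omega_\eps}\VA[\eb(u_0)-\eb(u_0)(0)]:\eb(\varphi)-g\cdot\varphi\,dx+O(\eps^d)\|\varphi\|,\\
s(\varphi)&=\int_{\omega_\eps}\VA\eb(\varphi):[\eb(p_0)-\eb(p_0)(0)]+\gamma_fg\cdot\varphi\,dx+O(\eps^d)\|\varphi\|.
\end{align*}
On $\omega_\eps$ the square brackets are $O(\eps)$ and $g$ is bounded. Now apply \eqref{eq:small} and $\lambda\le d$.
\end{proof}

\section{Computation of the topological derivatives}

\subsection{The expansion}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $\gamma_f,\gamma_g,\gamma_m\in\VR$. Under Assumption~\ref{ass:reg}, the expansion \eqref{eq:expansion} holds with
\begin{align}
|\omega|\,d\Cj&=H_1+M_1(U)+b_\infty(U,U),\label{eq:d1}\\
|\omega|\,d^2\Cj&=H_2+M_2(U)+L_2(Z),\label{eq:d2}
\end{align}
where $H_1:=|\omega|h(0)$ and $H_2:=\int_\omega\nabla h(0)\cdot x\,dx$.

If in addition $u_0,p_0\in C^3(\overline B)^d$ and $g\in C^2(\overline B)^d$, then the remainder is $O(\eps^5)$ for $d=3$, and $O(\eps^{4-\alpha})$ for every $\alpha>0$ for $d=2$.
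\end{theorem}

\begin{proof}
Lemma~\ref{lem:exact}, Proposition~\ref{prop:stat} and Lemma~\ref{lem:res} give
\[
\Cj(\omega_\eps)-\Cj(\emptyset)=\int_{\omega_\eps}h\,dx+\Cl_\eps(v,z)+O(\eps^{2\lambda}).
\]
The integral equals $\eps^dH_1+\eps^{d+1}H_2+o(\eps^{d+1})$. On $B$ we have $v=U^\eps$ and $z=Z^\eps$. Outside $B$, all products of their gradients have integral $O(\eps^{2d})$ by \eqref{eq:tail}. Thus
\[
\Cl_\eps(v,z)=m_\eps(U^\eps)+\eps^db_\infty(U,U)+\eps^da_\infty(U,Z)+l_\eps(Z^\eps)+O(\eps^{2d}).
\]
Insert \eqref{eq:taylor} and $a_\infty(U,Z)=-L_1(Z)$ to obtain
\[
\Cl_\eps(v,z)=\eps^d\big(M_1(U)+b_\infty(U,U)\big)+\eps^{d+1}\big(M_2(U)+L_2(Z)\big)+o(\eps^{d+1}).
\]
As $2\lambda>d+1$, this proves \eqref{eq:expansion}. Under the additional regularity the Taylor remainders are $O(\eps^{d+2})$, so the total remainder is $O(\eps^{2\lambda})$ by \eqref{eq:lambda}.
\end{proof}

\begin{remark}
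The same proof expands $\Cj(\Omega\cup\omega_\eps)$ for an open set $\Omega$ and $x_0\notin\overline\Omega$. One takes the state and adjoint of $\Omega$ as $u_0,p_0$, and chooses $B$ and the support of $\theta$ disjoint from $\overline\Omega$. For $\Cj(\Omega\setminus\omega_\eps)$ with $x_0\in\Omega$, one exchanges the two materials.
\end{remark}

\subsection{The Amstutz, averaged adjoint and Delfour formulas}\label{sec:three}

The formulas of \cite{BS} are written with second order correctors. Recovering them involves no further asymptotics in $\eps$. Let $\Cx$ be the set of fields in $H^1_{loc}(\VR^d)^d$ whose gradient lies in $L_p$ outside some ball, for some $p\in[2,\infty)$. It contains the solution spaces used in \cite{BS}. Second order correctors are solutions $\Uii,Z^{(2)}_t\in\Cx$ of
\begin{equation}\label{eq:corr2}
a_\infty(\Uii,\varphi)=-L_2(\varphi),\qquad
a_\infty(\varphi,Z_t^{(2)})=-M_2(\varphi)-t\,b_\infty(\Uii,\varphi)
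\end{equation}
for all $\varphi\in C_c^\infty(\VR^d)^d$. One sets $P^{(2)}:=Z^{(2)}_0$ and $Q^{(2)}:=Z^{(2)}_1$.

To construct them, let $E$ be the fundamental matrix of $-\Div\VC_2\eb(\cdot)$, whose derivative $\partial_kE$ is the kernel given by (F) for $i\xi_kN^{-1}$. The gradient of $G:=E*(\chi_\omega g(0))$ is bounded and $O(|x|^{1-d})$. Take
\begin{equation}\label{eq:U2}
\Uii:=G+W,\qquad
a_\infty(W,\varphi)=-\int_\omega\VA\big(\nabla\eb(u_0)(0)x+\eb(G)\big):\eb(\varphi)\,dx.
\end{equation}
Here $W\in BL$ is obtained exactly as $U$ was in Lemma~\ref{lem:decay}, and it satisfies \eqref{eq:decay}. The transposed construction gives $P^{(2)}$. If $\gamma_g=0$, take $Q^{(2)}=P^{(2)}$. If $d=3$, then $\Uii,P^{(2)}\in BL$, and the Lax--Milgram theorem gives $Q^{(2)}-P^{(2)}$. These two cases cover the setting of \cite{BS}.

\begin{lemma}\label{lem:recip}
For any solutions of \eqref{eq:corr2} in $\Cx$,
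\begin{align}
L_1(Z_t)&=M_1(U)+t\,b_\infty(U,U),\label{eq:r1}\\
L_2(Z_t)&=M_1(\Uii)+t\,b_\infty(U,\Uii),\label{eq:r2}\\
L_1(Z_t^{(2)})&=M_2(U)+t\,b_\infty(U,\Uii).\label{eq:r3}
\end{align}
The first two identities hold for every $t$, and the third whenever $Z_t^{(2)}$ exists.
\end{lemma}

\begin{proof}
The three lines result from computing $-a_\infty(U,Z_t)$, $-a_\infty(\Uii,Z_t)$ and $-a_\infty(U,Z_t^{(2)})$ twice, once from the equation of each argument. We check that the test functions are admissible. Compactly supported $H^1$ fields are admissible by density. Let $\theta_R$ be a cut-off equal to $1$ on $B_R(0)$ and to $0$ outside $B_{2R}(0)$, with $|\nabla\theta_R|\le C/R$.

Let $Y\in\{U,Z_t\}$. By \eqref{eq:decay}, $\nabla((1-\theta_R)Y)\to0$ in $L_{p'}$ for every $p'>1$. So $Y$ is admissible in \eqref{eq:corr2}.

Let $X\in\Cx$. Each equation in \eqref{eq:corr} has the form $\int F:\nabla\varphi\,dx=0$ with $F\in L_2$ and $F=O(|x|^{-d})$. In particular $F:\nabla X$ is integrable. Test with $\theta_R(X-c_R)$, where $c_R$ is the mean of $X$ on $S_R:=B_{2R}(0)\setminus B_R(0)$. By Poincar\'e's inequality, the term containing $\nabla\theta_R$ is bounded by
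\[
CR^{-d-1}\int_{S_R}|X-c_R|\,dx\le CR^{-d}\int_{S_R}|\nabla X|\,dx\le CR^{-d/p}\to0.
\]
So $X$ is admissible in \eqref{eq:corr}.
\end{proof}

\begin{corollary}\label{cor:three}
Under Assumption~\ref{ass:reg}, the topological derivatives have the following forms.
\begin{itemize}
\item[(i)] Amstutz' method:
\begin{align*}
|\omega|\,d\Cj&=H_1+L_1(P^{(1)})+b_\infty(U,U),\\
|\omega|\,d^2\Cj&=H_2+L_1(P^{(2)})+L_2(P^{(1)})+2b_\infty(U,\Uii).
\end{align*}
\item[(ii)] Averaged adjoint method, for $d=3$ or $\gamma_g=0$:
\[
|\omega|\,d\Cj=H_1+L_1(Q^{(1)}),\qquad
|\omega|\,d^2\Cj=H_2+L_1(Q^{(2)})+L_2(Q^{(1)}).
\]
\item[(iii)] Delfour's method: formula \eqref{eq:d1} and
\[
|\omega|\,d^2\Cj=H_2+M_2(U)+M_1(\Uii)+2b_\infty(U,\Uii).
\]
\end{itemize}
\end{corollary}

\begin{proof}
ad (iii): Insert \eqref{eq:r2} with $t=2$ into \eqref{eq:d2}.\newline
ad (i), (ii): By \eqref{eq:r1}--\eqref{eq:r3} with $t=0$ and $t=1$ respectively, the right hand sides equal those in (iii).
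\end{proof}

Once $H_2$ is expanded into six terms by the product rule, these are term by term the formulas of \cite[Sections 5.1--5.3]{BS}.

\section{Conclusion}

For the functional \eqref{eq:cost} and under Assumption~\ref{ass:reg}, both topological derivatives are determined by the local Taylor coefficients of $u_0,p_0,g$ and the two finite energy correctors $U$ and $Z$. The proof of Theorem~\ref{thm:main} uses coercivity, the decay \eqref{eq:decay} and the Sobolev embedding. It treats both dimensions at once, because the logarithmically growing part of the state is never constructed. The boundary tracking term needs no separate estimate, because the approximating pair vanishes near $\partial\Dsf$.

\section{Appendix}

The residual bound of Proposition~\ref{prop:stat} also yields the expansion of the state, which \cite{BS} proves on the way to \eqref{eq:expansion}. The ansatz below is taken from there.

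Since $\nabla E$ is homogeneous of degree $1-d$, we can normalise $E$ so that
\[
E(tx)=t^{2-d}E(x)+E_*\ln t\qquad(t>0),
\]
with a constant matrix $E_*$ that vanishes for $d=3$. By \eqref{eq:fourier}, $U=\sum_k\partial_kE*\tau_k$, where $\tau_k$ is the $k$-th column of $\tau$. Let $\Uii$ be given by \eqref{eq:U2}. The leading terms of $U$ and $\Uii$ at infinity are
\[
R^{(1)}(x):=\sum_k\partial_kE(x)\int_\omega\tau_k\,dy,\qquad R^{(2)}(x):=|\omega|E(x)g(0).
\]
The regular correctors $u^{(i)}\in H^1(\Dsf)^d$, $i=1,2$, are defined by $u^{(i)}=-R^{(i)}$ on $\Gamma$ and
\[
a_0(u^{(i)},\varphi)=-\int_{\Gamma^N}\VC_2\eb(R^{(i)})n\cdot\varphi\,dS\quad\text{for all }\varphi\in\Cw,
\]
where $n$ is the outer normal. Put $u^*:=u^{(1)}+u^{(2)}$ and
\[
w_\eps(x):=\eps U(x/\eps)+\eps^2\Uii(x/\eps)+\eps^2\ln(\eps)\,|\omega|E_*g(0).
\]

\begin{theorem}\label{thm:state}
Let Assumption~\ref{ass:reg} hold and let $u_0\in C^3(\overline B)^d$. Then
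\begin{itemize}
\item[(i)] $\|u_\eps-u_0-U^\eps\|\le C\eps^\lambda$,
\item[(ii)] $\|u_\eps-u_0-w_\eps-\eps^du^*\|\le C\eps^{\lambda+1}$ and $\|\nabla(u_\eps-u_0-w_\eps)\|_{L_2(\omega_\eps)}\le C\eps^{\lambda+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
ad (i): Proposition~\ref{prop:stat} and Lemma~\ref{lem:res} give $\|v_\eps-\theta U^\eps\|\le C\eps^\lambda$, and \eqref{eq:decay} gives $\|(1-\theta)U^\eps\|\le C\eps^d$.

ad (ii): Let $\rho:=w_\eps-\eps^d(R^{(1)}+R^{(2)})$. The mean value theorem, applied to the kernels in $U$ and $G$, and \eqref{eq:decay} for $W$ show that
\[
U-R^{(1)}=O(|x|^{-d}),\qquad \Uii-R^{(2)}=O(|x|^{1-d}),
\]
with one more power of decay for the gradients. By the scaling of $E$, it follows that $|\rho|+|\nabla\rho|\le C\eps^{d+1}$ on $\overline\Dsf\setminus B$.

The field $\tilde v:=w_\eps+\eps^du^*-(1-\theta)\rho$ vanishes on $\Gamma$, so it belongs to $\Cw$. Given $\varphi\in\Cw$, compute $a_\eps(w_\eps,\theta\varphi)$ from the corrector equations and $a_\eps(w_\eps,(1-\theta)\varphi)$ from Green's formula. Together with the equation for $u^*$ this gives
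\begin{align*}
a_\eps(\tilde v,\varphi)+l_\eps(\varphi)
={}&\int_{\omega_\eps}\VA\big[\eb(u_0)-\eb(u_0)(0)-\nabla\eb(u_0)(0)x+\eps^d\eb(u^*)\big]:\eb(\varphi)\,dx\\
&-\int_{\omega_\eps}(g-g(0))\cdot\varphi\,dx
+\int_{\Gamma^N}\VC_2\eb(\rho)n\cdot\varphi\,dS-a_0((1-\theta)\rho,\varphi).
\end{align*}
The field $u^*$ solves a homogeneous elliptic system with constant coefficients, so it is smooth in $\Dsf$. Hence the square bracket is $O(\eps^2)$ on $\omega_\eps$, while $g-g(0)=O(\eps)$. By \eqref{eq:small} the first two terms are $O(\eps^{\lambda+1})\|\varphi\|$. The last two are $O(\eps^{d+1})\|\varphi\|$.

Proposition~\ref{prop:stat} now gives $\|v_\eps-\tilde v\|\le C\eps^{\lambda+1}$. Both claims follow, since $\|(1-\theta)\rho\|\le C\eps^{d+1}$ and $\eps^d\|\nabla u^*\|_{L_2(\omega_\eps)}\le C\eps^{3d/2}\le C\eps^{\lambda+1}$.
\end{proof}

\begin{remark}
Passing to the scaled norm of \cite{BS} multiplies $\|\cdot\|$ by $\eps^{1-d/2}$. After division of (i) by $\eps$ and of (ii) by $\eps^2$, the bounds become $C\eps^{\lambda-d/2}$. This is $C\eps$ for $d=3$ and $C\eps^{1-\alpha}$, with $\alpha>0$ arbitrary, for $d=2$, as in \cite[Theorems 3.9 and 3.15]{BS}.

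Amstutz' adjoint $p_\eps\in\Cw$ satisfies $a_\eps(\cdot,p_\eps-p_0)=-m_\eps$. This is the equation of $v_\eps$ with $(\VC_i,u_0,g)$ replaced by $(\VC_i^\top,p_0,-\gamma_fg)$. For $p_0\in C^3(\overline B)^d$, the same proof therefore gives \cite[Theorems 4.2 and 4.4]{BS}. The expansion of the averaged adjoint state in \cite[Section 4.2]{BS} is not needed for Corollary~\ref{cor:three}, and we do not reprove it.
\end{remark}

\end{document}
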